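# The Price of Label Distribution Alignment in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dist-PU (Zhao et al., CVPR 2022) trains a positive-unlabeled (PU) classifier so that its rate of positive predictions matches the known class prior $\pi$. The remainder in its generalization bound decays like $n^{-1/2}$, whereas unconstrained PU learners reach error $O(\ln n/n)$ on noiseless problems. We determine how much of this gap an *aligned* learner can close. Such a learner predicts "positive" with probability exactly $\pi$, averaged over the training data and the test point, on every noiseless problem.

Fix $\pi$ and $V\ge1$, and take $n$ positive and $n$ unlabeled examples. For the hardest class of VC dimension $V$, the optimal worst-case expected error of a randomized aligned learner is
$$(d+o(1))\sqrt{\frac{\pi(1-\pi)}{n\ln n}},\qquad d=\text{the largest odd integer}\le V.$$
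For halfspaces in $\mathbb R^D$, $D\ge2$, the same formula holds with $D/2$ in place of $V$. Every VC class has either rate $\Theta(1/\sqrt{n\ln n})$ or rate at most $n^{-1+o(1)}$. For classes of the first kind, keeping the mismatch within $o(\ln n/n)$ already forces error $n^{-1/2-o(1)}$. With full labels, exact alignment is compatible with error $O(V/n)$.

## 1. Introduction

In many classification tasks only some positive examples are confirmed, and the rest of the data carries no label. Classifiers trained on such data often predict the positive class too rarely. Zhao et al. [1] call this a *negative-prediction preference*. Their method, Dist-PU, counters it by penalizing the distance $\hat R_U$ between the mean score on the unlabeled data and the class prior.

Proposition 1 of [1] bounds the risk by twice the empirical alignment risk plus terms of order $n_L^{-1/2}+n_U^{-1/2}$, where $n_L$ and $n_U$ count the positive and unlabeled examples. This looks improvable, because an unconstrained learner converges almost quadratically faster on noiseless data [2]. The preference of that learner is at most its error, so one might expect a very small correction to remove it.

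We show that no such correction exists in general. A few negative points can hide among the positives and reveal themselves only through a slightly enlarged count of positive-looking unlabeled examples. A learner without preference must react to this count, and it then inherits most of the count's sampling noise. Our results, for a fixed prior and a fixed VC class, are as follows.

- **The exact price.** On noiseless problems with comparable sample sizes, aligned learners can improve the square-root rate by a factor $\Theta(\sqrt{\ln n})$, and in the worst case by no more. We find the leading constant for halfspaces and for the hardest VC classes, and we characterize the classes that escape the bound (Theorem 1).
- **Robustness.** For the remaining classes, when $n_L=n_U$, any polynomial improvement on the square-root rate requires a preference of order $\ln n/n$. This is the order of the entire error bound of the unconstrained learner (Theorem 2).
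- **The role of noise and labels.** If alignment must also hold on noisy problems, the only way to achieve it is to make a leave-one-out version of $\hat R_U$ vanish on every sample (Proposition 1). With full labels the price disappears (Section 4.2).

## 2. Related work

Cost-sensitive PU methods [3, 4] write the negative distribution as a signed combination of the unlabeled and positive distributions. We use that identity too. Liu et al. [2] proved the fast noiseless rate. Mansouri and Ben-David [5] gave lower bounds of order $1/n$ for noiseless problems and $n^{-1/2}$ for noisy ones. Our parameter $\underline\kappa$ is their *claw number* with one common negative point added. These results concern unconstrained learners. We know of no earlier lower bound for aligned learners beyond them, and of no aligned learner that beats $n^{-1/2}$ for all VC classes.

The second relevant line of work concerns unbiased estimation. We use Halmos's completeness argument [6] and the dual approach of Bhattacharyya [7] and Barankin [8]. Extremal polynomials are a familiar tool in functional estimation [9]. The work closest to Theorem 2 is by Derumigny and Schmidt-Hieber [10]. They show that, in sparse Gaussian models, a small bias forces a polynomially inflated variance, and our proof adapts their change-of-measure strategy.

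The main new construction is the upper bound of Theorem 1. It builds a bounded, exactly unbiased estimator of zero from the label patterns that a VC class forbids.

## 3. Methodology

All proofs for this section are in the supplementary material.

### 3.1 Problem setting

Fix the class prior $\pi\in(0,1)$ and put $\sigma^2=\pi(1-\pi)$. A *problem* is a pair $(P,N)$ of positive and negative distributions on $\mathcal X$. Its unlabeled distribution is $U=\pi P+(1-\pi)N$.

Fix a class $\mathcal H$ of VC dimension $1\le V<\infty$, and identify each classifier with its positive set. A problem is *noiseless* if some $h^*\in\mathcal H$ has $P(h^*)=1$ and $N(h^*)=0$. We make the usual measurability assumptions. The lower bounds use only finitely supported distributions.

A learner knows $\pi$ and $\mathcal H$. It receives independent samples $X_L\sim P^{n_L}$ and $X_U\sim U^{n_U}$ and returns an arbitrary score function $s:\mathcal X\to[0,1]$. As in [1], $s(x)$ is read as the probability of predicting $\hat y=1$. Hard classifiers are a special case. The *risk* and the *preference* are
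$$R=\Pr(\hat y\ne y),\qquad \beta=\Pr(\hat y=1)-\pi,$$
with probabilities taken over the training data, a fresh example $(x,y)$, and the learner's randomness.

A learner is **aligned** if $\beta=0$ on every noiseless problem. Put $n=n_U+1$ and
$$\mathcal E_n(\mathcal H)=\inf_{\text{aligned learners}}\ \sup_{\text{noiseless problems}}R.$$
Asymptotics are for $n\to\infty$ with $\pi$ and $\mathcal H$ fixed. We use the following known result.

**Fact 1** ([2, Theorem 1], in the form given in [5]). *Given $m\ge2$ positive and $m$ unlabeled examples, let $\hat h\in\mathcal H$ contain all the positives and as few unlabeled points as possible. On a noiseless problem, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat h):=U(\hat h\triangle h^*)\le C\,\frac{V\ln m+\ln(1/\delta)}{m}.$$

Hence $\mathbb E\operatorname{err}(\hat h)^j=O((\ln m/m)^j)$ for each fixed $j$. If no member of $\mathcal H$ contains the positives, we let $\hat h$ be a fixed default.

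### 3.2 Alignment as unbiased estimation

Let $x_1,\dots,x_n$ be the unlabeled points together with the test point $x_n$. Let $y_i$ be their hidden labels and $\bar y=\frac1n\sum_i y_i$. A statistic of $(X_L,x_1,\dots,x_n)$ is *symmetric* if it is invariant under permutations of $X_L$ and under permutations of the $x_i$.

Averaging a learner over its randomness and over the order of its inputs changes neither $R$ nor $\beta$, so we assume this has been done. Let $s_i$ be its score at $x_i$ when trained on all the other points, and let $\bar s=\frac1n\sum_i s_i$.

**Lemma 1.** *The following hold on every problem.*

*(a) The statistic $\bar s$ is symmetric, $\beta=\mathbb E\bar s-\pi$, and $R\ge\mathbb E|\bar s-\bar y|$.*

*(b) From a learner with risk $R_0$ and a symmetric statistic $Q\in[0,1]$, one can build a learner with $\beta=\mathbb EQ-\pi$ and $R\le2R_0+\mathbb E|Q-\bar y|$.*

The task is therefore to track the realized proportion $\bar y$ with a statistic whose mean is exactly $\pi$. If noisy problems are allowed, there is only one such statistic.

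**Lemma 2.** *A symmetric statistic with mean zero on every finitely supported problem, noisy or not, is identically zero.*

**Proposition 1.** *A learner has $\beta=0$ on all problems if and only if $\bar s\equiv\pi$. On every problem its risk is then at least*
$$\mathbb E|\bar y-\pi|=(c_0+o(1))\,\sigma/\sqrt n,\qquad c_0=\mathbb E|\mathcal N(0,1)|.$$
*If $n_L\ge n^{1-o(1)}$, some such learner attains this asymptotic value on all noiseless problems.*

### 3.3 The exact price of alignment

When alignment is required only on noiseless problems, the answer depends on how many negatives can hide. Given an *anchor* $a\in\mathcal X$ and a finite set $A$, call $B\subseteq A$ *removable* if some $h\in\mathcal H$ has $a\notin h$ and $A\setminus h=B$. Let $\rho_k(t)$ be the largest number of removable $k$-subsets, over all anchors and all sets with $|A|\le t$. Define
$$\underline\kappa=\max\Big\{k\ge1:\rho_k(t)=\tbinom tk\text{ for all }t\Big\},\qquad \overline\kappa=\min\big\{k\ge0:\rho_{k+1}(t)=O(t^k)\big\},$$
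with $\underline\kappa=0$ if no $k$ qualifies.

**Lemma 3.** *We have $\underline\kappa\le\overline\kappa\le V$, and $\underline\kappa=0$ implies $\overline\kappa=0$. If $\underline\kappa\ge1$, then for every $t$ there are a $t$-point set $A$ and an anchor $a\notin A$ such that all subsets of $A$ of size at most $\underline\kappa$ are removable.*

Let $\operatorname{odd}(k)$ be the largest odd integer at most $k$, with $\operatorname{odd}(0)=0$.

**Theorem 1.**

*(a) For any number $n_L$ of positives,*
$$\mathcal E_n(\mathcal H)\ge\big(\operatorname{odd}(\underline\kappa)-o(1)\big)\frac{\sigma}{\sqrt{n\ln n}}.$$

*(b) If $n_L\ge n^{1-o(1)}$, then*
$$\mathcal E_n(\mathcal H)\le\big(\operatorname{odd}(\overline\kappa)+o(1)\big)\frac{\sigma}{\sqrt{n\ln n}}.$$
*If moreover $\overline\kappa=0$, then $\mathcal E_n(\mathcal H)\le n^{-1+o(1)}$.*

The formula has a short explanation. If $d$ negatives can hide, alignment makes $\bar s-\pi$ orthogonal to all polynomials of degree at most $d$ in the standardized count $Z=\sqrt n(\bar y-\pi)/\sigma$. Scores are bounded, so a learner cannot meet these constraints by acting only on events of probability far below $n^{-1/2}$. This confines the problem to $|Z|\lesssim\sqrt{\ln n}$. The price is then the largest slope at zero of a polynomial bounded by one on that interval. An odd Chebyshev polynomial attains it.

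### 3.4 Approximate alignment

The slow rate does not depend on demanding exact equality.

**Theorem 2.** *Let $\underline\kappa\ge1$ and $n_L\le n$. There are $c>0$ and $n_0$, depending only on $\pi$, such that the following holds for $n\ge n_0$ and $1\le\lambda\le(\pi/10)\ln n$. If a learner has $|\beta|\le\lambda/n$ on all noiseless problems, then on some noiseless problem*
$$R\ge\frac{c\,e^{-3\lambda/\pi}}{\sqrt{n\ln n}}.$$

In this setting, fix $\gamma\in(0,1/2)$ and take $\lambda=(\gamma\pi/5)\ln n$. For large $n$, a learner with worst-case noiseless risk at most $n^{-1/2-\gamma}$ must have $|\beta|>\gamma\pi\ln n/(5n)$ on some noiseless problem.

## 4. Examples and comparison

### 4.1 Classes with matching constants

**The hardest VC classes.** On $\{0,1,2,\dots\}$, let $\mathcal H_V$ consist of the sets that omit $0$ and at most $V$ other points. Its VC dimension is $V$, and the anchor $0$ gives $\underline\kappa=\overline\kappa=V$. By Lemma 3 and Theorem 1(b), no class of VC dimension $V$ has a larger constant.

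**Halfspaces in $\mathbb R^D$, $D\ge2$.** Put $k=\lfloor D/2\rfloor$. For fixed $j$, halfspaces cut off $O(t^k)$ subsets of size at most $j$ from any $t$ points [11]. Hence $\overline\kappa\le k$.

For the converse, take the points $(u,u^2,\dots,u^{2k})$ for $u=1,\dots,t$, padded with a zero if $D$ is odd. For $|B|=k$, the polynomial $\prod_{b\in B}(u-b)^2-\frac12$ is an affine function of these points and is negative exactly on $B$. Its coefficient on coordinate $2k$ is one. All these functions are therefore negative at an anchor far enough along the negative direction of that coordinate. Thus $\underline\kappa=\overline\kappa=k$, and for $n_L\ge n^{1-o(1)}$,
$$\mathcal E_n=\big(\operatorname{odd}(\lfloor D/2\rfloor)+o(1)\big)\frac{\sigma}{\sqrt{n\ln n}}.$$

### 4.2 Comparison with supervised learning

Suppose we have $2m$ fully labeled examples. On $m$ of them, train a predictor $\hat h$ whose expected error on noiseless problems is at most $V/(m+1)$ [12]. Sort the other $m$ points and the test point by $\hat h$, breaking ties at random, and close the list into a cycle. Predict the label of the test point's successor.

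The leave-one-out predictions are a permutation of the labels, so $\beta=0$ on every problem. At most two adjacent pairs differ in $\hat h$, and each error of $\hat h$ affects at most two pairs. Hence $R\le(2V+2)/(m+1)$ on noiseless problems.

The table collects the results for $\mathcal H_V$ with $n_L=n_U$.

| Requirement on the preference | Best worst-case noiseless risk |
|---|---|
| At most $C\ln n/n$, for large enough $C$ | $O(\ln n/n)$, by Fact 1 |
| $o(\ln n/n)$ | $n^{-1/2+o(1)}$ |
| $O(1/n)$ | $\Theta(1/\sqrt{n\ln n})$ |
| Zero | $(\operatorname{odd}(V)+o(1))\,\sigma/\sqrt{n\ln n}$ |
| Zero, also on noisy problems | $(c_0+o(1))\,\sigma/\sqrt n$ |
| Zero, given full labels | $O(1/n)$ |

## 5. Conclusion

The square-root dependence on unlabeled data in the Dist-PU bound is almost forced by the goal of removing prediction preference. For halfspaces in dimension at least two and for the hardest VC classes, a learner that reaches this goal can gain only a factor $\Theta(\sqrt{\ln n})$, even on noiseless data.

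Our bounds concern expected risk and the preference averaged over training sets. The optimal learner is randomized and improper, and we make no claim that it is efficient. We have not determined the constant when $\operatorname{odd}(\underline\kappa)<\operatorname{odd}(\overline\kappa)$, or the optimal rate when $n_L$ is polynomially smaller than $n_U$.

## Supplementary material

### A. Basic lemmas

**Proof of Lemma 1.** (a) Symmetry is immediate. Exchangeability gives $\Pr(\hat y=1)=\mathbb E\bar s$ and $R=\mathbb E\frac1n\sum_i|s_i-y_i|\ge\mathbb E|\bar s-\bar y|$.

(b) Start from the scores $s_i$ of the given learner.

- If $Q<\bar s$, put $s_i'=s_iQ/\bar s$.
- If $Q>\bar s$, put $1-s_i'=(1-s_i)(1-Q)/(1-\bar s)$.
- If $Q=\bar s$, put $s_i'=s_i$.

The $s_i'$ lie in $[0,1]$, have mean $Q$, and satisfy $\frac1n\sum_i|s_i'-s_i|=|Q-\bar s|$. The new learner treats the test point as $x_n$ and returns $s_n'$. Exchangeability gives $\beta=\mathbb EQ-\pi$ and $R\le R_0+\mathbb E|Q-\bar s|$. Now apply the triangle inequality and (a). ∎

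**Proof of Lemma 2.** Restrict to a finite subset of $\mathcal X$. The mean is a polynomial in the vectors $P$ and $U$, homogeneous in each. By symmetry, its coefficients are positive multiples of the values of the statistic. It vanishes on all pairs of probability vectors with $U>\pi P>0$. By homogeneity it vanishes on an open set, so all its coefficients are zero. ∎

**Proof of Proposition 1.** Apply Lemma 2 to $\bar s-\pi$, then Lemma 1(a) and the central limit theorem. For attainment, use Lemma 1(b) with $Q\equiv\pi$ and the learner of Fact 1. ∎

**Proof of Lemma 3.** Sauer's lemma gives $\overline\kappa\le V$.

Suppose all $k$-subsets of a $(t+k)$-point set are removable. After discarding $k$ points, every subset of size at most $k$ is removable. This includes the empty set, so $a\notin A$. This proves the last claim and shows $\underline\kappa\le\overline\kappa$.

Finally, if $\rho_1$ is unbounded, restricting $A$ to $t$ removable points gives $\rho_1(t)=t$. So $\underline\kappa=0$ forces $\rho_1(t)=O(1)$. ∎

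### B. Lower bounds

Assume $\underline\kappa\ge1$, and take $A$ and $a$ from Lemma 3 with $|A|=t$. The *null problem* has $P_0$ uniform on $A$ and $N=\delta_a$. It is noiseless. Write $U_0$ for its unlabeled distribution, $\mathbb E_0$ for its expectation, and $R$ for the learner's risk on it.

**Proof of Theorem 1(a).** Let $d=\operatorname{odd}(\underline\kappa)$. Fix $n>d$, $n_L$ and an aligned learner. The constants in $O(1/t)$ below may depend on $n$ and $n_L$.

Take $0\le j\le d$ and distinct $b_1,\dots,b_j\in A$. Let $P_b$ be uniform on the rest of $A$, and let
$$N=\delta_a+\sum_{i\le j}\theta_i(\delta_{b_i}-\delta_a)$$
with small $\theta_i\ge0$. These problems are noiseless. So $\mathbb E\bar s-\pi$, which is a polynomial in $\theta$, vanishes identically. By symmetry of $\bar s$, the coefficient of $\theta_1\cdots\theta_j$ gives
$$\int(\bar s-\pi)\;d\Big[P_b^{\,n_L}\otimes\bigotimes_{i\le j}(\delta_{b_i}-\delta_a)\otimes\big(\pi P_b+(1-\pi)\delta_a\big)^{n-j}\Big]=0.$$

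Replacing $P_b$ by $P_0$ changes the integral by $O(1/t)$. So does averaging over all tuples $b\in A^j$ instead of the distinct ones. The signed measure $P_0-\delta_a$ has density $(y-\pi)/\sigma^2$ with respect to $U_0$. Therefore
$$\mathbb E_0\Big[(\bar s-\pi)\prod_{i\le j}(y_i-\pi)\Big]=O(1/t),\qquad 0\le j\le d.$$

A polynomial $p$ of degree at most $d$ in $Z=\sqrt n(\bar y-\pi)/\sigma$ is a linear combination of such products, each over at most $d$ distinct indices. Using symmetry again,
$$\mathbb E_0[(\bar y-\bar s)p(Z)]=\frac{\sigma}{\sqrt n}\,\mathbb E[Zp(Z)]+O(1/t).\tag{1}$$

Fix $\epsilon>0$ and put $\tau=\sqrt{(1+2\epsilon)\ln n}$. Let $p(z)$ be the degree-$d$ Chebyshev polynomial evaluated at $z/\tau$, with its sign chosen so that $p'(0)=d/\tau$. Then $p$ is odd and $|p|\le1$ on $[-\tau,\tau]$. Each fixed moment of $Z$ is bounded in $n$, so
$$\mathbb E[Zp(Z)]=d/\tau+O(\tau^{-3}).$$

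Bernstein's tail inequality gives $\Pr(|Z|>\tau)\le n^{-1/2-\epsilon+o(1)}$. Hölder's inequality with a large fixed exponent then gives
$$\mathbb E\big[|p(Z)|\mathbf 1\{|Z|>\tau\}\big]=O(n^{-1/2-\epsilon/2}).$$

By Lemma 1(a) and $|\bar y-\bar s|\le1$, the left side of (1) is at most $R+O(n^{-1/2-\epsilon/2})$. Letting $t\to\infty$ yields $\mathcal E_n\ge(1-o(1))\,d\sigma/(\tau\sqrt n)$. Since $\epsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 2.** Take $t=1+\lfloor\pi n/(4\lambda)\rfloor$ and $\theta=\pi/(t-1)$. For large $n$ we have $4\lambda/n\le\theta\le5\lambda/n$.

For $b\in A$, consider the noiseless problem with $P$ uniform on $A\setminus\{b\}$ and
$$(1-\pi)N=\theta\delta_b+(1-\pi-\theta)\delta_a.$$
For every $b$, its unlabeled distribution gives each point of $A$ mass $\theta$, so $A$ has mass $\pi+\theta$.

Let $H$ count the $x_i$ in $A$, and let $Y$ count the points of $A$ absent from $X_L$. The uniform mixture over $b$ has likelihood ratio $L=L_1L_2$ against the null problem, where
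$$L_1=\frac Y\mu,\qquad L_2=\Big(1+\frac\theta\pi\Big)^{H}\Big(1-\frac\theta{1-\pi}\Big)^{n-H},$$
$$\mu=\mathbb E_0Y=t(1-1/t)^{n_L}\ge\frac{\pi n}{4\lambda}e^{-5\lambda/\pi}\ge n^{1/2-o(1)}.$$

Put $X=H/n-\bar s\in[-1,1]$. Its mean is at most $\lambda/n$ under the null problem and at least $\theta-\lambda/n$ under every alternative. Together with Lemma 1(a), this gives
$$\mathbb E_0[X(L-1)]\ge2\lambda/n,\qquad \mathbb E_0|X|\le R.\tag{2}$$

Under the null problem $L_1$ and $L_2$ are independent, and both concentrate.

- Empty-bin indicators are negatively associated, so $\operatorname{Var}Y\le\mu$ and Chernoff bounds apply to $Y$ [13]. Thus $|L_1-1|\le\sqrt{12\ln n/\mu}$ except with probability $2n^{-4}$.
- We have $\ln L_2=\theta(H-n\pi)/\sigma^2+O(n\theta^2)$. By Hoeffding's inequality, $|H-n\pi|\le\sqrt{2n\ln n}$ except with probability $2n^{-4}$.

Hence $|L-1|\le C\lambda e^{3\lambda/\pi}\sqrt{\ln n/n}$ outside an event of probability at most $4n^{-4}$. Moreover,
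$$\mathbb E_0L^2\le(1+1/\mu)(1+\theta^2/\sigma^2)^n=O(1).$$
By Cauchy–Schwarz, the exceptional event contributes $O(n^{-2})$ to the first expectation in (2). We obtain
$$2\lambda/n\le C\lambda e^{3\lambda/\pi}\sqrt{\ln n/n}\;R+O(n^{-2}),$$
which proves the theorem. ∎

### C. Upper bound

Put $k=\overline\kappa+1$ and $d=\operatorname{odd}(\overline\kappa)$, and fix $\epsilon\in(0,1/2)$. We need a bounded statistic that has mean zero on noiseless problems and, after symmetrization, is close to $\bar y-\pi$.

Lemma 4 modifies a count so that its mean is divisible by $\Delta^k$, where $\Delta=U(\hat h)-\pi$. The natural estimator of $\Delta^k$ is a sum over $k$-tuples, and most of its terms have mean exactly zero. Lemma 5 makes the sum of those terms bounded while preserving this property.

#### C.1 Correcting a binomial count

Write $\mathbb E_\Delta$ for expectation over $K\sim\operatorname{Bin}(\ell,\pi+\Delta)$, and $\nabla$ for the forward difference.

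**Lemma 4.** *Let $k\ge2$. For large $\ell$ there is $r:\mathbb Z\to\mathbb R$ such that:*

1. *the polynomial $\Psi(\Delta)=\Delta-\mathbb E_\Delta r(K)$ is divisible by $\Delta^k$;*
2. *$\mathbb E_{\Delta=0}|r(K)|\le(d+o(1))\,\sigma/\sqrt{(1-2\epsilon)\ell\ln\ell}$;*
3. *$\|\nabla^jr\|_\infty\le\ell^{-j/2-\epsilon+o(1)}$ for $0\le j\le k$.*

*Proof.* Let $p$ have degree less than $k$. Bernstein's polynomial inequality, applied to the odd part of $p$, gives $|p'(0)|\le d\max_{[-1,1]}|p|$. By the separation theorem, the functional $p\mapsto p'(0)/d$ lies in the convex hull of the signed point evaluations. So there are finitely many distinct $\zeta_i\in[-1,1]$ and weights $\gamma_i^*$ with
$$\sum_i|\gamma_i^*|\le d,\qquad \sum_i\gamma_i^*\zeta_i^{\,j}=\mathbf 1\{j=1\}\quad(0\le j<k).$$
By adding nodes of weight zero, we may assume there are at least $k$ nodes.

For the rest of the proof, expectations are at $\Delta=0$. Put $Z=(K-\ell\pi)/(\sigma\sqrt\ell)$ and $\tau=\sqrt{(1-2\epsilon)\ln\ell}$. Fix a smooth $\varphi\ge0$ that is supported on $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Define
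$$g_i=\frac{\varphi(Z-\tau\zeta_i)}{\mathbb E\varphi(Z-\tau\zeta_i)},\qquad r=\frac{\sigma}{\tau\sqrt\ell}\sum_i\gamma_ig_i,$$
where the $\gamma_i$ solve
$$\sum_i\gamma_i\,\mathbb E[g_i\,(Z/\tau)^j]=\tau^{1-j}\,\mathbb EZ^{j+1}\qquad(0\le j<k).\tag{3}$$

The matrix of this system tends to $(\zeta_i^{\,j})$, which has rank $k$. The right side tends to $\mathbf 1\{j=1\}$. So we can choose solutions with $\gamma_i\to\gamma_i^*$, which gives item 2.

System (3) says that $K/\ell-\pi-r(K)$ is orthogonal to all polynomials in $K$ of degree less than $k$. The $j$-th derivative at $\Delta=0$ of the binomial likelihood ratio is a polynomial in $K$ of degree at most $j$. Hence $\Psi^{(j)}(0)=0$ for $j<k$, which is item 1.

By the de Moivre–Laplace local limit theorem, each denominator in $g_i$ is at least $ce^{-(\tau+1)^2/2}=\ell^{-1/2+\epsilon-o(1)}$. The $j$-th difference of each numerator is $O(\ell^{-j/2})$. This gives item 3. ∎

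#### C.2 Clipping a polynomial

For $\xi\in[-1,1]^m$ and $I\subseteq[m]$, write $\xi_I=\prod_{i\in I}\xi_i$. Let $\xi^{-I}$ be $\xi$ with the coordinates in $I$ set to zero. The next lemma is modeled on the product rule for multiple Skorokhod integrals, but its proof is elementary.

**Lemma 5.** *Let $T(\xi)=\sum_{|I|=k}c_I\xi_I$ and $G^2=\sum_{|J|\le k}(\partial_JT)^2$, where $\partial_J$ is the mixed partial derivative. For every $M>0$ and integer $q\ge1$ there is $w:[-1,1]^m\to[0,1]$ such that*
$$\widetilde T=\sum_{|I|=k}c_I\,\xi_I\,w(\xi^{-I})$$
*satisfies $|\widetilde T|\le CM$ and $|\widetilde T-T|\le CG^{2q+1}/M^{2q}$ everywhere. The constant $C$ depends only on $k$ and $q$.*

*Proof.* Every function $f$ on $\{I:|I|\le k\}$ has a unique expansion $f(I)=\sum_{J\subseteq I}f_J$. Put $\|f\|^2=\sum_Jf_J^2$. The coefficient $(fg)_L=\sum_{J\cup J'=L}f_Jg_{J'}$ has at most $3^k$ terms. So Cauchy–Schwarz gives $\|fg\|\le\alpha\|f\|\|g\|$ with $\alpha=3^{k/2}$. It also gives
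$$\Big|\sum_{|I|=k}c_I\xi_If(I)\Big|=\Big|\sum_Jf_J\,\xi_J\,\partial_JT(\xi)\Big|\le\|f\|\,G.\tag{4}$$

For a large constant $\Lambda=\Lambda(k)\ge1$, define
$$\Gamma=\sum_J\Lambda^{|J|}(\partial_JT)^2,\qquad w=1-\Big(\frac{\Gamma}{M^2+\Gamma}\Big)^q.$$
Note that $G^2\le\Gamma\le\Lambda^kG^2$. From now on fix $\xi$, and write $\Gamma$ for $\Gamma(\xi)$. By multilinearity,
$$u_J(I):=\partial_JT(\xi^{-I})-\partial_JT(\xi)=\sum_{\emptyset\ne L\subseteq I\setminus J}(-1)^{|L|}\,\xi_L\,\partial_{J\cup L}T(\xi).$$
Thus $\|u_J\|^2\le\sum_{J'\supsetneq J}(\partial_{J'}T)^2$, and so $\sum_J\Lambda^{|J|}\|u_J\|^2\le2^k\Gamma/\Lambda$.

The function $v(I)=\Gamma(\xi^{-I})-\Gamma$ equals $\sum_J\Lambda^{|J|}(2u_J\,\partial_JT+u_J^2)$. For $\Lambda$ large enough,
$$\|v\|\le\Big(2\sqrt{2^k/\Lambda}+\alpha2^k/\Lambda\Big)\Gamma\le\frac{\Gamma}{2\alpha}.$$

Expand $\omega=M^2/(M^2+\Gamma+v)$ as a geometric series in $v$, and use $1-\omega=\omega(\Gamma+v)/M^2$. This gives
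$$\|\omega\|\le\frac{2M^2}{M^2+\Gamma},\qquad\|1-\omega\|\le\frac{4\alpha\Gamma}{M^2+\Gamma}.$$

The function $f(I)=w(\xi^{-I})$ equals $1-(1-\omega)^q=\omega\sum_{j<q}(1-\omega)^j$. Hence
$$\|f\|\le\frac{CM^2}{M^2+\Gamma},\qquad\|1-f\|\le C(\Gamma/M^2)^q.$$
Apply (4) to $f$ and to $1-f$, and use $2M\sqrt\Gamma\le M^2+\Gamma$. ∎

#### C.3 Proof of Theorem 1(b)

Put
$$m=\min\{\lfloor n/\ln n\rfloor,\lfloor(n_L-1)/2\rfloor\}=n^{1-o(1)},\qquad\ell=n-2m-1\sim n.$$
From $X_L$ and $x_1,\dots,x_n$, take four disjoint blocks:

1. $m$ positives $S_0$ and $m$ unlabeled points, used to train $\hat h$ as in Fact 1;
2. $\ell$ unlabeled points;
3. $m$ positives and $m$ unlabeled points;
4. one unlabeled point $a$ and one positive $a'$.

Let $\Delta=U(\hat h)-\pi$. On noiseless problems $|\Delta|\le\operatorname{err}(\hat h)$. All estimates below are uniform over noiseless problems.

**Step 1: the count.** Let $K$ be the number of points of block 2 that lie in $\hat h$. Given block 1, $K\sim\operatorname{Bin}(\ell,\pi+\Delta)$. Put $W_0=K/\ell-\pi-r(K)$, whose conditional mean is $\Psi(\Delta)$.

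From $\hat h$ and block 2 we also construct a statistic $\Phi$ with
$$\Delta^k\,\mathbb E[\Phi\mid\text{block 1}]=\Psi(\Delta),\qquad|\Phi|\le n^{k/2-\epsilon+o(1)}.\tag{5}$$

If $k=1$, take $r=0$ and $\Phi=1$. Otherwise draw $u\in[0,1]$ with density $k(1-u)^{k-1}$, and take $\ell-k$ of the bits $\hat h(x_i)$ from block 2. Keep each bit independently with probability $u$, and otherwise replace it with a fresh Bernoulli($\pi$) bit. Given $u$, their sum $K'$ is $\operatorname{Bin}(\ell-k,\pi+u\Delta)$. Put $\Phi=-\binom\ell k\nabla^kr(K')$.

The standard differentiation formula for Bernstein polynomials is
$$\frac{d^j}{d\Delta^j}\mathbb E_\Delta f(K)=j!\binom\ell j\,\mathbb E\,\nabla^jf\big(\operatorname{Bin}(\ell-j,\pi+\Delta)\big).\tag{6}$$
So the conditional mean of $\Phi$ is $\mathbb E_u\Psi^{(k)}(u\Delta)/k!$. Taylor's formula with integral remainder and Lemma 4 now give (5).

Applying (6) with $j=1$ to $|r|$ shows that $\mathbb E_\Delta|r(K)|$ is $n^{1/2-\epsilon+o(1)}$-Lipschitz in $\Delta$. Since $\mathbb E|\Delta|\le n^{-1+o(1)}$,
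$$\mathbb E|r(K)|\le(d+o(1))\,\sigma/\sqrt{(1-2\epsilon)n\ln n}.\tag{7}$$

**Step 2: a second estimator of $\Psi(\Delta)$.** For each $i\le m$, toss a fair coin.

- On heads, let $z_i$ be the $i$-th unlabeled point of block 3 and put $\xi_i=\hat h(z_i)$.
- On tails, let $z_i$ be the $i$-th positive of block 3 and put $\xi_i=-\pi$.

Given block 1, the pairs $(z_i,\xi_i)$ are i.i.d. For every set $E$,
$$2\,\mathbb E[\xi_i\mathbf 1\{z_i\in E\}\mid\text{block 1}]=U(E\cap\hat h)-\pi P(E).\tag{8}$$
In particular, $\xi_i$ has conditional mean $\Delta/2$. Put
$$F=\sum_{|I|=k}\xi_I,\qquad W_1=2^k\binom mk^{-1}\Phi F.$$
By (5), $\mathbb EW_1=\mathbb EW_0$ on every problem, noisy or not.

Let $\operatorname{Sym}$ denote averaging over the auxiliary randomness, over permutations of $X_L$, and over permutations of the pairs $(x_i,y_i)$. This operation preserves means and increases neither $L^1$ norms nor sup norms. Lemma 2 gives
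$$\operatorname{Sym}W_1=\operatorname{Sym}W_0.\tag{9}$$

**Step 3: a bounded estimator of zero.** For $b\in\mathcal X$, call a $k$-set $I\subseteq[m]$ *$b$-plausible* if some $h\in\mathcal H$ contains $S_0$, omits $b$, and disagrees with $\hat h$ at $z_i$ for every $i\in I$.

Let $T_b$ be the sum of $\xi_I$ over the $k$-sets that are not $b$-plausible. Its coefficients depend only on block 1, $b$ and $z$. Clip it by Lemma 5 with $M=m^{k/2}n^{\epsilon/2}$ and $q=\lceil1/\epsilon\rceil$, and define
$$W=2^k\binom mk^{-1}\Phi\cdot\frac{\widetilde T_a-\pi\widetilde T_{a'}}{1-\pi}.$$
By (5) and Lemma 5, $|W|\le n^{-\epsilon/2+o(1)}$ on every sample. So $Q=\pi+\operatorname{Sym}W$ lies in $[0,1]$ for large $n$.

Now let the problem be noiseless, and condition on block 1. Then $\pi P(E)=U(E\cap h^*)$, so (8) shows that
$$\mathbb E[\xi_i\mid z_i]=0\quad\text{whenever }z_i\notin\hat h\triangle h^*.\tag{10}$$

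Suppose $b\notin h^*$. Every set $I$ that is not $b$-plausible contains an index as in (10), since otherwise $h^*$ would witness its plausibility. Given $z$, the $\xi_i$ are independent, and $w(\xi^{-I})$ does not involve the coordinates in $I$. Hence $\mathbb E\widetilde T_b=0$.

It follows that
$$\mathbb E[\widetilde T_a-\pi\widetilde T_{a'}]=\int\mathbb E\widetilde T_b\;d(U-\pi P)(b)=(1-\pi)\int\mathbb E\widetilde T_b\;dN(b)=0.$$
Given block 1, $\Phi$ is independent of $\widetilde T_a-\pi\widetilde T_{a'}$. Therefore $\mathbb EQ=\pi$ exactly.

**Step 4: $W$ is close to $W_1$.** We claim that, uniformly over all $b\in\mathcal X$,
$$\mathbb E|\widetilde T_b-F|\le n^{(k-1)/2+o(1)}.\tag{11}$$

Call $i$ *exceptional* if $z_i\in\hat h\triangle h^*$, and let $\eta$ be the number of exceptional indices. The law $(U+P)/2$ of $z_i$ is at most $U/\pi$. So Fact 1 gives $\mathbb E(1+\eta)^j\le n^{o(1)}$ for every fixed $j$.

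Condition on block 1 and on $z$. Let $p$ be a multilinear polynomial of degree at most $k$ whose coefficient vector has Euclidean norm $|p|_2$. For each fixed $\nu\ge2$,
$$\|p(\xi)\|_{L^\nu}\le C(1+\eta)^k\,|p|_2.\tag{12}$$
To see this, group the monomials by their exceptional indices. There are at most $(1+\eta)^k$ groups. By (10), each group is a factor bounded by one times a polynomial in independent centered variables in $[-1,1]$. Such variables are conditional means of independent uniform signs. Jensen's inequality therefore reduces (12) to Bonami's inequality for uniform signs, $\|p\|_{L^\nu}\le(\nu-1)^{k/2}|p|_2$ [14].

*The clipping error.* Apply (12) to each $\partial_JT_b$. The squared coefficient norms sum to at most $2^k\binom mk$, so $\|G\|_{L^{2q+1}}\le C(1+\eta)^km^{k/2}$. Lemma 5 then gives
$$\mathbb E|\widetilde T_b-T_b|\le n^{k/2-q\epsilon+o(1)}\le n^{k/2-1+o(1)}.$$

*The plausible sets.* The difference $F-T_b$ is the sum of $\xi_I$ over the $b$-plausible sets. Almost surely $\xi_i=0$ when $z_i\notin\hat h\cup h^*$. So only the plausible sets with all their points in $\hat h\cup h^*$ contribute. Let $\Xi$ be their number.

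At most $\eta m^{k-1}$ of them contain an exceptional index. For each remaining set $I$, all the points $z_i$, $i\in I$, lie in $h^*$, and some $h\in\mathcal H$ contains $S_0$ while omitting $b$ and these points.

The law of $z_i$ restricted to $h^*$ is $\frac{1+\pi}{2}P\le P$. So, for a fixed $I$, this event has at most the following probability: among $m+k$ independent draws from $P$, some $h\not\ni b$ omits exactly the last $k$ positions. In any sequence of length $m+k$, the number of $k$-sets of positions that can be omitted in this way is at most
$$\sum_{j\le k}\rho_j(m+k)=O(m^{k-1}).$$
Here we used $k=\overline\kappa+1$. By exchangeability, the probability is $O(m^{k-1})/\binom{m+k}{k}$.

Summing over $I$ gives $\mathbb E\,\Xi\le n^{k-1+o(1)}$. By (12) and Cauchy–Schwarz,
$$\mathbb E|F-T_b|\le C\,\mathbb E\big[(1+\eta)^k\sqrt\Xi\,\big]\le n^{(k-1)/2+o(1)}.$$
This proves (11). Since $a$ and $a'$ are independent of the other blocks, we conclude that
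$$\mathbb E|W-W_1|\le\|\Phi\|_\infty\,n^{-(k+1)/2+o(1)}.\tag{13}$$

**Step 5: the learner.** Let $\bar y_2$ be the mean label in block 2, so that $\operatorname{Sym}\bar y_2=\bar y$. By (9),
$$Q-\bar y=\operatorname{Sym}\big[(W-W_1)+(K/\ell-\bar y_2)-r(K)\big].$$
Also $\mathbb E|K/\ell-\bar y_2|\le\mathbb E\operatorname{err}(\hat h)\le n^{-1+o(1)}$.

Apply Lemma 1(b) to $Q$ and the learner of Fact 1. The resulting learner is aligned by Step 3. By (13), its risk on every noiseless problem satisfies
$$R\le\mathbb E|r(K)|+\|\Phi\|_\infty\,n^{-(k+1)/2+o(1)}+n^{-1+o(1)}.$$

If $k=1$, then $r=0$ and $\Phi=1$, so $R\le n^{-1+o(1)}$. If $k\ge2$, the middle term is at most $n^{-1/2-\epsilon+o(1)}$ by (5), and (7) gives
$$R\le(d+o(1))\frac{\sigma}{\sqrt{(1-2\epsilon)n\ln n}}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎
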